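# A SHARP CONSISTENCY THRESHOLD FOR SEQUENTIALLY NORMALIZED LEAST SQUARES IN GROWING DIMENSION

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

This paper determines how many covariates the Sequentially Normalized Least Squares (SNLS) criterion can handle. We give: (i) an exponential inequality for SNLS errors that holds for every design and sample size, (ii) a large-sample formula for the score that holds simultaneously for all subsets of a growing set of covariates, misspecified or not, and (iii) a necessary and sufficient condition for consistency in growing dimension.

Let the responses follow

$$\mathbf y=\mathbf Z_n\boldsymbol\beta_*+\boldsymbol\varepsilon,\qquad \boldsymbol\varepsilon\sim N(0,\sigma^2\mathbf I),\tag{1}$$

where $\mathbf Z_n$ is a deterministic $n\times q$ matrix. Let $\gamma_*$ be the support of $\boldsymbol\beta_*$, let $s=|\gamma_*|$, and let $\beta_{\min}$ be the smallest absolute value of a non-zero coefficient. There are $p=q-s$ irrelevant covariates. SNLS uses the first $m$ observations to start its predictions, and a search over all subsets requires $m\ge q$. All these quantities may depend on $n$. We assume throughout that $n/m\to\infty$.

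SNLS was introduced by Rissanen, Roos and Myllymäki [1]. Schmidt and Roos [2] found its asymptotic form under misspecification, with remainder $o(\ln n)$, and deduced that it is equivalent to BIC and hence consistent. Määttä, Schmidt and Roos [3] removed the normality assumption and also proved consistency as the noise variance tends to zero. These results keep $q$ and $m$ fixed.

Our main result, Theorem 2, states that for regular designs and coefficients that are not too small, SNLS over all subsets is consistent **if and only if**

$$p^2m=o\big(n\ln(n/m)\big).$$

For Gaussian covariates with $m=q$, of which at least a fixed fraction are irrelevant, this reads $q=o((n\ln n)^{1/3})$. By contrast, BIC tolerates $q=n^a$ for every $a<1/2$ [4, 5], so the equivalence with BIC does not persist. Theorem 3 shows that adding a code length for the subset gives consistency even for $q$ nearly exponential in $n$. Like [2], and unlike [3], we assume normal errors.

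The added code length is the idea behind the extended BIC of Chen and Chen [4]. A penalty in which $\ln(n/m)$ replaces $\ln n$ is familiar from Bayes factors with a training sample [6]. Chakrabarti and Samanta [7] give sufficient conditions for the consistency of one such criterion in growing dimension. Those criteria depend on ordinary residual sums of squares, whereas SNLS depends on the whole path of estimates. Proposition 1 controls this dependence.

## 2. SEQUENTIALLY NORMALIZED LEAST SQUARES

Write $N=n-m$ and $L=\ln(n/m)$. Sums and products over $t$ run from $m+1$ to $n$ unless stated otherwise. Let $\mathbf Z_t$ consist of the first $t$ rows of $\mathbf Z_n$. For $\gamma\subset\{1,\dots,q\}$, let $\mathbf X_t$ consist of the columns of $\mathbf Z_t$ indexed by $\gamma$, let $\bar{\mathbf x}_t$ be its last row, and put $\mathbf J_t=\mathbf X_t'\mathbf X_t$. The least squares fit to $\mathbf y_{1:t}=(y_1,\dots,y_t)'$ has coefficients $\hat{\boldsymbol\beta}_t$, residual sum of squares $\mathrm{RSS}_t$ and last residual $\hat e_t=y_t-\bar{\mathbf x}_t\hat{\boldsymbol\beta}_t$. We display the argument $\gamma$ when needed.

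We define the criterion as the explicit part of formula (3) of [2], dropping its unspecified $O(1)$ term:

$$\mathrm{SNLS}(\gamma)=\frac N2\ln\frac{2\pi e\,T(\gamma)}{N}+D(\gamma)+\frac12\ln n,\tag{2}$$

where

$$T(\gamma)=\sum_t\hat e_t^2,\qquad D(\gamma)=\ln\frac{|\mathbf J_n|}{|\mathbf J_m|}.$$

The same $m$ is used for all candidates. For the empty model, $\hat e_t=y_t$ and $D=0$.

Put $c_t=\bar{\mathbf x}_t\mathbf J_{t-1}^{-1}\bar{\mathbf x}_t'$, $d_t=\bar{\mathbf x}_t\mathbf J_t^{-1}\bar{\mathbf x}_t'$ and $w_t=\hat e_t/\sqrt{1-d_t}$. We use the standard identities [8, 9]

$$1-d_t=\frac1{1+c_t}=\frac{|\mathbf J_{t-1}|}{|\mathbf J_t|},\qquad \mathrm{RSS}_t-\mathrm{RSS}_{t-1}=w_t^2.\tag{3}$$

The recursive residuals $w_t$ are independent normal variables with variance $\sigma^2$, and they are centered if $\gamma\supset\gamma_*$ [9]. We also use Lemma 1 of [10]: for independent standard normal $g_t$, weights $a_t\ge0$ and $x>0$,

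$$\Pr\Big(\Big|\sum_t a_t(g_t^2-1)\Big|>2\|a\|_2\sqrt x+2\|a\|_\infty x\Big)\le2e^{-x}.\tag{4}$$

Rescaling $\mathbf y$ shifts all scores equally, so we take $\sigma=1$ in the auxiliary results and in all proofs.

Let $\gamma_*\subset\gamma_0\subset\gamma_1$, with $\mathbf J_m(\gamma_1)$ invertible, and put

$$V_t=\mathrm{RSS}_t(\gamma_0)-\mathrm{RSS}_t(\gamma_1),\qquad 1-h_t=\frac{1-d_t(\gamma_1)}{1-d_t(\gamma_0)}.$$

Then $V_t$ is chi-squared with $|\gamma_1\setminus\gamma_0|$ degrees of freedom. Leverages increase with the model, so $0\le h_t\le d_t(\gamma_1)$. For any $\gamma\subset\gamma_1$, possibly misspecified, define $H$ by

$$T(\gamma_0)-T(\gamma)=V_n-V_m+H.\tag{5}$$

Let $\mathcal G_t$ be the $\sigma$-field generated by $\hat{\boldsymbol\beta}_t(\gamma_1),y_{t+1},\dots,y_n$. The variable $V_n$ is $\mathcal G_n$-measurable.

**Proposition 1** *For every design,*

$$\mathrm E[e^{H/2}\mid\mathcal G_n]\le e^{(D(\gamma_1)-D(\gamma_0))/2}.\tag{6}$$

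*If $\gamma=\gamma_1$, and $\theta>0$ satisfies $\theta d_t(\gamma_1)<1$ for all $t>m$, then*

$$\mathrm E[e^{\theta H/2}\mid\mathcal G_n]\le\prod_t(1-\theta h_t)^{-1/2}.\tag{7}$$

*Proof.* We condition backwards in time, using $\mathcal G_t\subset\mathcal G_{t-1}$. Fix $t$, and write $a=1-d_t(\gamma_0)$, $b=1-d_t(\gamma_1)$ and $\hat e=\hat e_t(\gamma_1)$. Since $\gamma_1\supset\gamma_*$, the residual $\hat e$ is $N(0,b)$ and independent of $\mathcal G_t$. The fitted values of any submodel of $\gamma_1$ at time $t$ are functions of $\hat{\boldsymbol\beta}_t(\gamma_1)$. Hence $\hat e_t(\gamma_0)=\hat e+f$ and $\hat e_t(\gamma)=\hat e+g$, where $f$ and $g$ are $\mathcal G_t$-measurable. By (3), $H=\sum_t\eta_t$, where

$$\eta_t=\frac{\hat e^2}{b}-\frac{1-a}{a}(\hat e+f)^2-(\hat e+g)^2\tag{8}$$

is $\mathcal G_{t-1}$-measurable. We have

$$\mathrm E[e^{\theta\eta_t/2}\mid\mathcal G_t]=(2\pi b)^{-1/2}\int e^{-F(x)/2}\,dx,$$

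with

$$F(x)=\frac{1-\theta}{b}x^2+\theta\,\frac{1-a}{a}(x+f)^2+\theta(x+g)^2.$$

The quadratic $F$ has leading coefficient $(1-\theta h_t)/b$. It is non-negative when $\theta=1$, and also when $g=0$ and $\theta(1-b)<1$. In both cases the conditional expectation is at most $(1-\theta h_t)^{-1/2}$. Apply this successively for $t=m+1,\dots,n$, and note that $-\sum_t\ln(1-h_t)=D(\gamma_1)-D(\gamma_0)$. □

## 3. LARGE-SAMPLE BEHAVIOR

Fix a constant $\kappa\ge1$ and consider the following condition.

**(A)** For $m\le t\le n$, the eigenvalues of $\mathbf Z_t'\mathbf Z_t/t$ lie in $[1/\kappa,\kappa]$. The squared entries of $\mathbf Z_n$ are at most $\kappa$.

For fixed $q$ and $m$ with $\mathbf Z_m'\mathbf Z_m$ invertible, (A) follows from the assumptions of [2], namely bounded rows and a positive definite limit of $\mathbf Z_n'\mathbf Z_n/n$.

From now on, $c$ and $C$ denote positive constants that may change from line to line. They depend only on $\kappa$ unless stated otherwise. Inequalities are asserted for all sufficiently large $n$.

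For non-empty $\gamma$, let $k=|\gamma|$ and $\nu_t=\mathrm Ew_t$, and define

$$\tilde\sigma^2=\frac{\mathrm{RSS}_n-\mathrm{RSS}_m}{N},\qquad \xi=\frac{\sum_td_t\nu_t^2}{\sum_td_t}.$$

Thus $\xi$ is the squared bias due to misspecification, averaged with the leverages as weights.

**Theorem 1** *Under (A), for any sequence of coefficient vectors $\boldsymbol\beta_*$,*

$$\mathrm{SNLS}(\gamma)=\frac N2\ln(2\pi e\tilde\sigma^2)+k\Big(1-\frac{\sigma^2+\xi}{2\tilde\sigma^2}\Big)\ln\frac nm+\frac12\ln n+R(\gamma),\tag{9}$$

*where $\max_{\gamma\ne\emptyset}|R(\gamma)|/|\gamma|=O_P(1)$.*

*Proof.* Condition (A) gives $k\le q\le m$ and $d_t\le c_t\le Ck/t$. Hence $d_t\le1-c$ and $\sum_td_t^2\le Ck^2/m\le Ck$. It also gives $D(\gamma)=kL+O(k)$, so $\sum_td_t=kL+O(k)$ by (3).

Let $B=\sum_{j\notin\gamma}\beta_{*j}^2$. For the noiseless data $\mathbf Z_n\boldsymbol\beta_*$, the recursive residuals are the $\nu_t$, and $\mathrm{RSS}_t$ lies between $tB/\kappa$ and $\kappa tB$. Therefore

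$$\sum_{i=m+1}^t\nu_i^2\le\kappa tB,\qquad\|\nu\|^2=\sum_t\nu_t^2\ge cNB.$$

Summing over the blocks $2^im<t\le2^{i+1}m$ yields $\xi\le CB$ and $\sum_td_t^2\nu_t^2\le Ck^2B/m$.

By (3), $T(\gamma)=N\tilde\sigma^2-Q$, where $Q=\sum_td_tw_t^2$. Fix $x\ge1$. Apply (4), with $xm$ in place of $x$, to the quadratic part of $Q$, and the normal tail bound to its linear part. Except with probability $4e^{-xm}$,

$$\Big|Q-(1+\xi)\sum_td_t\Big|\le Cxk(1+\sqrt B).$$

Next, $N\tilde\sigma^2=\sum_tw_t^2$ and $\mathrm Ee^{-N\tilde\sigma^2/2}=2^{-N/2}e^{-\|\nu\|^2/4}$. By Markov's inequality, except with probability $(e^{1/4}/\sqrt2)^N$,

$$\tilde\sigma^2\ge\frac{N+\|\nu\|^2}{2N}\ge c(1+B).$$

There are at most $2^m$ subsets and $m=o(N)$. Both bounds therefore hold for all $\gamma$ with probability at least $1-8e^{-x}-o(1)$.

On this event $Q/(N\tilde\sigma^2)\le Ck(L+x)/N$, which tends to zero uniformly. Hence

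$$\frac N2\ln\frac{T(\gamma)}N=\frac N2\ln\tilde\sigma^2-\frac{Q}{2\tilde\sigma^2}+O\Big(\frac{k^2(L+x)^2}{N}\Big).$$

The last term is $o(k)$ because $k/N\le2e^{-L}$. Moreover, $Q/\tilde\sigma^2=(1+\xi)kL/\tilde\sigma^2+O(xk)$. Substitution in (2) gives $|R(\gamma)|\le Cxk$. □

For fixed $q$, $m$ and $\boldsymbol\beta_*$, replacing $\tilde\sigma^2$ by $\mathrm{RSS}_n/n$ and $L$ by $\ln n$ changes (9) by $O_P(1)$. This gives the formula of Theorem 2 in [2], with a finite-sample $\xi$ in place of its limit and with remainder $O_P(1)$.

In general, uniformly over $\gamma\supset\gamma_*$, we have $\xi=0$ and, by (4), $\tilde\sigma^2/\sigma^2=1+O_P(\sqrt{m/n})$. The effective penalty per covariate is then $\frac12\ln(n/m)+O_P(1)$.

## 4. CONSISTENCY OF SNLS

When $m=q$, the square matrix $\mathbf Z_m$ is typically ill-conditioned and (A) fails. We therefore use a weaker condition. Call $\gamma$ *moderate* if $\gamma\supset\gamma_*$ and $|\gamma\setminus\gamma_*|\le\lceil m/\kappa\rceil$.

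**(B)** The following hold.

- For $m\le t\le n$, we have $\mathbf Z_t'\mathbf Z_t\preceq\kappa t\mathbf I$, and row $t$ has squared norm at most $\kappa\sqrt{mt}$.
- For $\kappa m\le t\le n$, we have $\mathbf Z_t'\mathbf Z_t\succeq(t/\kappa)\mathbf I$.
- We have $|\mathbf Z_m'\mathbf Z_m/m|\ge e^{-\kappa m}$, and $\mathbf J_m(\gamma)\succeq(m/\kappa)\mathbf I$ for every moderate $\gamma$.

Condition (A) implies (B), and (B) implies $q\le m$. Let $\Delta(\gamma)$ be the value of $T(\gamma)$ for the noiseless data $\boldsymbol\mu=\mathbf Z_n\boldsymbol\beta_*$.

**Lemma 1** *Assume (B). Let $\gamma_0\subset\gamma_1$ and $r=|\gamma_1\setminus\gamma_0|$.*

*(a) The difference $D(\gamma_1)-D(\gamma_0)$ is at least $r(L-C)$. It is at most $r(L+C)$ if $\gamma_1$ is moderate or $\gamma_0=\gamma_*$.*

*(b) If $\gamma_0$ and $\gamma_1$ are moderate, then*

$$d_t(\gamma_1)\le\min\{1-c,\ C\sqrt{m/t}\},\qquad\sum_th_t^2\le\sum_th_td_t(\gamma_1)\le Cr.$$

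*(c) Every $\gamma$ satisfies $\Delta(\gamma)\ge cn\beta_{\min}^2|\gamma_*\setminus\gamma|$.*

*Proof.* Let $\mathbf U_t$ be the $r\times r$ Schur complement of $\mathbf J_t(\gamma_0)$ in $\mathbf J_t(\gamma_1)$. Its eigenvalues lie between the extreme eigenvalues of $\mathbf J_t(\gamma_1)$, and $D(\gamma_1)-D(\gamma_0)=\ln(|\mathbf U_n|/|\mathbf U_m|)$. This proves (a), except for the upper bound when $\gamma_0=\gamma_*$ and $r>m/\kappa$. In that case, factor $|\mathbf Z_m'\mathbf Z_m/m|$ into $|\mathbf J_m(\gamma_*)/m|$, $|\mathbf U_m/m|$ and the determinant of the remaining Schur complement. The first and last factors have product at most $\kappa^m$. Thus $|\mathbf U_m/m|\ge e^{-\kappa m}\kappa^{-m}\ge e^{-Cr}$, as required.

If $\gamma_1$ is moderate, then $\mathbf J_t(\gamma_1)\succeq(t/\kappa^2)\mathbf I$ for all $t\ge m$; for $t<\kappa m$ this follows from $\mathbf J_t\succeq\mathbf J_m$. Hence $c_t(\gamma_1)\le C\sqrt{m/t}$, which gives the bound on $d_t$. Also

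$$\sum_{i=m+1}^th_i\le\ln\frac{|\mathbf U_t|}{|\mathbf U_m|}\le r\ln\frac{\kappa^2t}{m}.$$

Summing over dyadic blocks gives $\sum_th_t\sqrt{m/t}\le Cr\sum_{i\ge0}(i+1)2^{-i/2}$, which proves (b).

For (c), let $t_0=\lfloor n/(2\kappa^2)\rfloor$ and $B=\sum_{j\notin\gamma}\beta_{*j}^2$. For $t>t_0$ we have $d_t(\gamma)\le C\sqrt{m/t}\le1/2$. Applying (3) to the noiseless data,

$$\Delta(\gamma)\ge\tfrac12(\mathrm{RSS}_n-\mathrm{RSS}_{t_0})\ge\tfrac12(n/\kappa-\kappa t_0)B\ge nB/(4\kappa).\qquad\square$$

The next lemma allows an extra charge $\alpha\ge0$ per covariate, which will be used in Section 5. Put $\ell=L+2\alpha$, and say that $\gamma$ *wins* if

$$\mathrm{SNLS}(\gamma)+\alpha|\gamma|\le\mathrm{SNLS}(\gamma_*)+\alpha s.$$

Let $\Omega$ be the event $|T(\gamma_*)-N|\le N/L$.

**Lemma 2** *Suppose that $\gamma\cup\gamma_*$ lies in a set of columns satisfying (B), and that $|\gamma|,s\le K$, where $K\ell=o(n)$. Let $r=|\gamma\setminus\gamma_*|$ and $u=|\gamma_*\setminus\gamma|$. Then $\Pr(\Omega^c)=o(e^{-L})$, and*

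$$\Pr(\gamma\text{ wins},\ \Omega)\le e^{2u\ell}\min\{\phi^r,\ 2e^{-cun\beta_{\min}^2}\},\tag{10}$$

*where $\phi=\sqrt\ell\,e^{\omega-\ell/2}$ and $\omega=C(\ell/L+K\ell^2/n)$.*

*Proof.* We may take $\omega\ge1$. Since $\omega=o(\ell)$, we have $\phi\le1$.

For the true model, $T(\gamma_*)=\sum_t(1-d_t)w_t^2$ and $\sum_td_t\le D(\gamma_*)\le m(L+C)=o(N/L)$. By (4), $\Pr(\Omega^c)\le2e^{-cN/L^2}$. This is $o(e^{-L})$ because $N\ge e^L-1$.

Apply Lemma 1(a) to the inclusions of $\gamma\cap\gamma_*$ in $\gamma$ and in $\gamma_*$. It gives

$$D(\gamma)-D(\gamma_*)+\alpha(r-u)\ge\Pi:=(r-u)(L+\alpha)-C(r+u).$$

If $\gamma$ wins, then $T(\gamma_*)-T(\gamma)\ge T(\gamma_*)(1-e^{-2\Pi/N})$. Here $|\Pi|\le2(r+u)\ell=o(N)$, and $1-e^{-z}\ge z-z^2$ for $|z|\le1$. On $\Omega$, winning therefore implies

$$T(\gamma_*)-T(\gamma)\ge2(r-u)(L+\alpha)-C(r+u)(\ell/L+K\ell^2/n).\tag{11}$$

Define

$$W=T(\gamma_*)-T(\gamma)-\big(D(\gamma\cup\gamma_*)-D(\gamma_*)\big).$$

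By Lemma 1(a), inequality (11) implies $W\ge x:=r(\ell-\omega)-3u\ell$, provided the constant in $\omega$ is large enough.

Let $\vartheta=1-1/\ell$. Use (5) and (6) with $\gamma_0=\gamma_*$ and $\gamma_1=\gamma\cup\gamma_*$. Since $V_m\ge0$, the conditional Jensen inequality gives

$$\mathrm Ee^{\vartheta W/2}\le\mathrm Ee^{\vartheta V_n/2}=\ell^{r/2}.\tag{12}$$

Hence $\Pr(W\ge x)\le\ell^{r/2}e^{-\vartheta x/2}\le\phi^re^{2u\ell}$.

For the second bound, let $u\ge1$ and write the vector of errors $\hat e_t(\gamma)$ as $\mathbf M\mathbf y$. By (3), $\|\mathbf M\|\le1$. Let $W^\circ$ be $W$ computed from $\boldsymbol\varepsilon$ in place of $\mathbf y$. It satisfies (12), by Proposition 1 with zero coefficients, and

$$W=W^\circ-\Delta(\gamma)-2\langle\mathbf M\boldsymbol\mu,\mathbf M\boldsymbol\varepsilon\rangle.$$

The last term is centered normal with variance at most $4\Delta(\gamma)$. If $W\ge x$, then either $W^\circ\ge x+\Delta(\gamma)/2$ or $-2\langle\mathbf M\boldsymbol\mu,\mathbf M\boldsymbol\varepsilon\rangle\ge\Delta(\gamma)/2$. These events have probabilities at most $e^{2u\ell-\Delta(\gamma)/8}$ and $e^{-\Delta(\gamma)/32}$. Now apply Lemma 1(c). □

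For $0<\tau<1$, bound the minimum in (10) by the geometric mean with weights $1-\tau$ and $\tau$. Summing over the candidates gives

$$\Pr(\text{some }\gamma\not\supset\gamma_*\text{ wins},\ \Omega)\le2\exp(p\phi^{1-\tau})\sum_{u\ge1}\big(se^{2\ell-c\tau n\beta_{\min}^2}\big)^u.\tag{13}$$

Now let $\hat\gamma$ minimize (2) over all subsets of $\{1,\dots,q\}$. Let $\mathcal O$ be the event that $\mathrm{SNLS}(\gamma)\le\mathrm{SNLS}(\gamma_*)$ for some $\gamma\supsetneq\gamma_*$, and put

$$\lambda=p\sqrt{\frac{m}{n\ln(n/m)}}=\frac{p\,e^{-L/2}}{\sqrt L}.$$

**Theorem 2** *Assume (1), (B) and $p\ge1$.*

*(a) Whatever the sizes of the non-zero coefficients,*

$$c\min\{1,\lambda\}\le\Pr(\mathcal O)\le C\min\{1,\lambda\}.$$

*The lower bound also holds for $\Pr(\hat\gamma\ne\gamma_*)$. If $\lambda\to\infty$, then $\Pr(\hat\gamma=\gamma_*)\to0$.*

*(b) There is a constant $C_0=C_0(\kappa)$ such that, if $s=0$ or $n\beta_{\min}^2\ge C_0\sigma^2L\ln n$, then*

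$$\Pr(\hat\gamma=\gamma_*)\to1\quad\text{if and only if}\quad\lambda\to0.$$

*Proof.* Use Lemma 2 with $\alpha=0$ and $K=q$. Since $qL^2/n\le L^2e^{-L}$, we have $\omega\le C$. Consequently,

$$\phi\le C\sqrt L\,e^{-L/2},\qquad p\phi\le C\lambda L,\qquad\Pr(\Omega^c)=o(\min\{1,\lambda\}).$$

Project the $p$ irrelevant columns of $\mathbf Z_n$ onto the orthogonal complement of the relevant ones, and normalize them. Let $\mathbf P=(\rho_{ij})$ be the resulting Gram matrix. Its eigenvalues lie in $[\kappa^{-2},\kappa^2]$, so

$$\sum_{i,j}\rho_{ij}^2\le Cp.\tag{14}$$

*Step 1: upper bound for exceptional sets.* We may assume that $\lambda$ is below a small constant. Summing (10) over all supersets would lose logarithmic factors, so we count only minimal winners. On $\mathcal O$ there is a winning set $\gamma=\gamma_*\cup A$, with $A$ non-empty and disjoint from $\gamma_*$, that is minimal under inclusion among such sets. Let $E_A$ be the intersection of $\Omega$ with the event that $A$ has this property, and let $r=|A|$. It suffices to show that $\sum_A\Pr(E_A)\le C\lambda$.

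For three classes of sets, the bounds $\Pr(E_A)\le\phi^r$ and $\binom pr\le(ep/r)^r$ are enough.

- Sets with $r>L$ contribute at most $\sum_{r\ge1}(C\lambda)^r\le C\lambda$.
- Sets with $r>\lceil m/\kappa\rceil$ have $r\ge2$ and $p/r\le\kappa$. They contribute at most $C\phi^2=o(\lambda)$.
- By (14), at most $CpL^6$ pairs $i\ne j$ have $|\rho_{ij}|>L^{-3}$. Sets containing such a pair contribute at most $CpL^6\phi^2e^{p\phi}\le C\lambda L^8e^{-L/2+C\lambda L}=o(\lambda)$.

*Step 2: upper bound for the remaining sets.* Now $\gamma$ is moderate, $r\le L$, and $|\rho_{ij}|\le L^{-3}$ for distinct $i,j\in A$. For $j\in A$ write $\gamma^{(j)}=\gamma\setminus\{j\}$. On $E_A$, minimality gives

$$\mathrm{SNLS}(\gamma^{(j)})\ge\mathrm{SNLS}(\gamma_*)\ge\mathrm{SNLS}(\gamma).$$

By Lemma 1(a), the first inequality implies $T(\gamma^{(j)})\ge T(\gamma_*)e^{-CL^2/N}\ge N(1-2/L)$. Comparing $\gamma^{(j)}$ with $\gamma$ then gives

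$$T(\gamma^{(j)})-T(\gamma)\ge T(\gamma^{(j)})\big(1-e^{-2(L-C)/N}\big)\ge2L-C.$$

Also, (11) gives $T(\gamma_*)-T(\gamma)\ge r(2L-C)$.

For $j\in A$, let $\zeta_j$ be the coefficient of covariate $j$ in $\hat{\boldsymbol\beta}_n(\gamma)$, divided by its standard deviation. Then $\boldsymbol\zeta\sim N(0,\mathbf R)$, where $\mathbf R$ is the inverse of the principal submatrix $\mathbf P_A$, rescaled to have unit diagonal. Moreover,

$$\mathrm{RSS}_n(\gamma^{(j)})-\mathrm{RSS}_n(\gamma)=\zeta_j^2,\qquad V:=\mathrm{RSS}_n(\gamma_*)-\mathrm{RSS}_n(\gamma)=\boldsymbol\zeta'\mathbf R^{-1}\boldsymbol\zeta.$$

We have $|\mathbf R|\ge c^r$. The diagonal entries of $\mathbf P_A^{-1}$ are at least one, so Gershgorin's theorem gives $\|\mathbf R\|\le\|\mathbf P_A^{-1}\|\le1+1/L$.

Apply (7) with $\gamma_1=\gamma$, and with $\gamma_0$ equal to $\gamma_*$ or to one of the $\gamma^{(j)}$. The $\sigma$-field $\mathcal G_n$ is the same in all these comparisons. By Lemma 1(b), there is a constant $\theta>1$ with $\theta d_t(\gamma)\le1-c$. Using $-\ln(1-\theta h_t)\le\theta h_t+Ch_t^2$ and Lemma 1, we get

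$$\mathrm E[e^{\theta H/2}\mid\mathcal G_n]\le\exp\big(\theta|\gamma\setminus\gamma_0|(L+C)/2\big).$$

Put $v_j=\zeta_j^2-L$ and $v_-=\max_{j\in A}(-v_j)_+$. By (5) and Markov's inequality,

$$\begin{aligned}\Pr(E_A\mid\mathcal G_n)&\le C^r\min\{e^{-\theta(rL-V)_+/2},\ e^{-\theta v_-/2}\}\\&\le C^r\exp\big(-\tfrac12(rL-V)_+-\tfrac{\theta-1}2v_-\big).\end{aligned}$$

The second line takes the geometric mean with weights $1/\theta$ and $1-1/\theta$. The density of $\boldsymbol\zeta$ is at most $C^re^{-V/2}$, and $V+(rL-V)_+=rL+(V-rL)_+$. Hence

$$\Pr(E_A)\le C^re^{-rL/2}\int_{\mathbb R^r}\exp\big(-\tfrac12(V-rL)_+-\tfrac{\theta-1}2v_-\big)\,d\boldsymbol\zeta.$$

From $V\ge\|\boldsymbol\zeta\|^2/(1+1/L)$ we get $2(V-rL)_+\ge(\sum_jv_j)_+-r$. Also $\sum_j|v_j|\le(\sum_jv_j)_++2rv_-$. The integrand is thus at most $C^r\exp(-c\sum_j|v_j|/r)$. Finally,

$$\int_{\mathbb R}e^{-c|z^2-L|/r}dz\le2\int_0^\infty e^{-c\sqrt L\,|z-\sqrt L|/r}dz\le\frac{Cr}{\sqrt L}.$$

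It follows that $\Pr(E_A)\le(Cre^{-L/2}/\sqrt L)^r$. Multiplying by $(ep/r)^r$ and summing over $r\ge1$ gives at most $C\lambda$. This proves the upper bound in (a).

*Step 3: adding one covariate.* Fix $j\notin\gamma_*$, and take $\gamma_0=\gamma_*$ and $\gamma=\gamma_1=\gamma_*\cup\{j\}$ in (5). Let $\mathbf u_t\in\mathbb R^t$ be the residual of column $j$ of $\mathbf Z_t$ after regression on $\mathbf X_t(\gamma_*)$. Put $S_t=\mathbf u_t'\mathbf y_{1:t}/\|\mathbf u_t\|$, so that $S_t\sim N(0,1)$ and $V_t=S_t^2$.

The first $t$ coordinates of $\mathbf u_n$ differ from $\mathbf u_t$ by a vector in the column space of $\mathbf X_t(\gamma_*)$. Thus $\mathrm{Cov}(S_t,S_n)=\|\mathbf u_t\|/\|\mathbf u_n\|\le\kappa\sqrt{t/n}$. On the event $S_n^2\le2L$, it follows that $\mathrm E[S_t^2\mid S_n]\le1+CLt/n$. On this event $\mathrm E[V_m\mid S_n]\le C$ and, by Lemma 1,

$$\sum_td_t(\gamma_*)h_t\,\mathrm E[S_t^2\mid S_n]\le C+CL\sqrt{m/n}\sum_th_t\le C.\tag{15}$$

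In (8) we now have $g=0$, and $f$ is the last coordinate of $S_t\mathbf u_t/\|\mathbf u_t\|$. The squared last coordinate of $\mathbf u_t/\|\mathbf u_t\|$ is the difference of the two leverages, so $f^2=(a-b)S_t^2=ah_tS_t^2$. Therefore

$$\eta_t=h_tw_t(\gamma_1)^2-2\,\frac{1-a}a\,\hat ef-d_t(\gamma_*)h_tS_t^2.$$

We sum each of the three terms over $t$, conditionally on $S_n$ with $S_n^2\le2L$.

- The $w_t(\gamma_1)$ are independent of $S_n$. By Lemma 1, the first sum has mean $\sum_th_t=L+O(1)$ and variance $2\sum_th_t^2\le C$.
- The middle terms are reverse martingale differences. Their variances given $\mathcal G_t$ are at most $4d_t(\gamma_*)h_tS_t^2$, so their sum has bounded second moment by (15).
- The last sum has bounded absolute mean by (15).

Write $G_j$ for the variable $S_n$ belonging to covariate $j$. We have shown that

$$T(\gamma_*)-T(\gamma_*\cup\{j\})=G_j^2+L+Y_j,\tag{16}$$

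where $\mathrm E[\,|Y_j|\mid G_j]\le C_1$ whenever $G_j^2\le2L$, for a constant $C_1=C_1(\kappa)$.

*Step 4: lower bound.* On $\Omega$ we have $T(\gamma_*)(1-e^{-2(L+C)/N})\le2L+C_2$ for a constant $C_2=C_2(\kappa)$. So $\gamma_*\cup\{j\}$ has a strictly smaller score than $\gamma_*$ whenever $\Omega$ holds and (16) exceeds $2L+C_2$.

Fix $M>\max\{2C_1,C_2\}$. Let $N_1$ count the $j\notin\gamma_*$ with $L+2M\le G_j^2\le2L$, and let $N_2$ count those among them with $Y_j<-M$. On $\Omega\cap\{N_1>N_2\}$, the event $\mathcal O$ occurs and $\hat\gamma\ne\gamma_*$. The normal tail estimate and Step 3 give

$$\Lambda:=\mathrm EN_1\ge ce^{-M}\lambda,\qquad\mathrm EN_2\le C_1\Lambda/M.$$

The vector $(G_j)$ is $N(0,\mathbf P)$. For a bounded even function $\psi$, the Hermite expansion has no linear term, so $\mathrm{Cov}(\psi(G_i),\psi(G_j))\le\rho_{ij}^2\mathrm{Var}\,\psi(G_j)$. With (14), this gives $\mathrm{Var}\,N_1\le C\Lambda$. Since $0\le N_2\le N_1$, the Cauchy–Schwarz inequality yields

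$$\Pr(N_1>N_2)\ge\frac{(\Lambda/2)^2}{\Lambda^2+C\Lambda}.$$

Taking $M$ to depend only on $\kappa$ and subtracting $\Pr(\Omega^c)$ proves the lower bounds. Furthermore,

$$\Pr(N_1\le N_2)\le\Pr(N_1\le\Lambda/2)+\Pr(N_2\ge\Lambda/2)\le\frac C\Lambda+\frac{2C_1}M.$$

If $\lambda\to\infty$, let $n\to\infty$ and then $M\to\infty$. This completes (a).

*Step 5: omitted covariates.* Necessity in (b) follows from (a). Suppose that $\lambda\to0$. Then $\Pr(\mathcal O)\to0$, which settles the case $s=0$. Otherwise take $\tau=1/L$ in (13). We have $\phi^{1-\tau}\le C\phi$, so $\exp(p\phi^{1-\tau})\le e^{C\lambda L}\le n$. Also $se^{2L}\le n^3$. For large $C_0$, the right side of (13) is at most $2n\sum_{u\ge1}n^{-2u}$, which tends to zero. □

**Corollary 1** *Let the rows of $\mathbf Z_n$ be independent $N(0,\boldsymbol\Sigma)$ vectors, independent of $\boldsymbol\varepsilon$. For a fixed $\delta\in(0,1)$, let the eigenvalues of $\boldsymbol\Sigma$ lie in $[\delta,1/\delta]$ and let $s\le(1-\delta)q$. Suppose that $m=q\to\infty$, $q=o(n)$ and $n\beta_{\min}^2\ge C\sigma^2(\ln n)^2$, with $C=C(\delta)$ large enough. Then*

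$$\Pr(\hat\gamma=\gamma_*)\to1\quad\text{if and only if}\quad q=o\big((n\ln n)^{1/3}\big).$$

*If $q/(n\ln n)^{1/3}\to\infty$, then $\Pr(\hat\gamma=\gamma_*)\to0$.*

*Proof.* We check that (B) holds with probability tending to one for some $\kappa=\kappa(\delta)$. Each $\mathbf X_t(\gamma)$ is a standard normal matrix multiplied by a matrix with singular values in $[\delta^{1/2},\delta^{-1/2}]$. So it is enough to give the estimates for standard normal matrices.

The singular values of a $t\times k$ standard normal matrix lie within $\sqrt k+x$ of $\sqrt t$, except with probability $2e^{-x^2/2}$ [11, Corollary 5.35]. Take $x=\sqrt t/4$ for $\mathbf Z_t$, and $x=(mt)^{1/4}$ for row $t$ viewed as a $q\times1$ matrix. Summing over $t\ge m$ gives the first two parts of (B).

For large $\kappa$, every moderate set has at most $(1-\delta/2)m$ elements, and there are at most $e^{\delta^2m/256}$ such sets. Taking $x=\delta\sqrt m/8$ gives the required bound on all their matrices $\mathbf J_m(\gamma)$.

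In the standard case, $|\mathbf Z_m'\mathbf Z_m|$ is a product of independent variables $\chi_1^2,\dots,\chi_m^2$. Its logarithm has mean $\ln m!-O(\ln m)$ and variance $O(\ln m)$. The determinant condition follows from $m!\ge(m/e)^m$.

Now apply Theorem 2 conditionally on the design. Here $\lambda^2$ is of the order of $q^3/(n\ln(n/q))$. For $q\le\sqrt n$ this has the order of $q^3/(n\ln n)$, and for $q>\sqrt n$ both quantities exceed $\sqrt n/\ln n$. □

To compare with BIC, take $q=n^a$ with $1/3<a<1/2$ in Corollary 1. Then SNLS selects a wrong model with probability tending to one. Under BIC, adding $r$ irrelevant covariates to $\gamma_*$ improves the score only if $V_n\ge\mathrm{RSS}_n(\gamma_*)(1-n^{-r/n})$. Outside one event of vanishing probability, this requires a $\chi_r^2$ variable to exceed $(1-o(1))r\ln n$, which has probability at most $n^{-r(1/2-o(1))}$. The sum of these bounds over all proper supersets tends to zero, so BIC does not overfit in this range.

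## 5. CONSISTENCY WITH MORE COVARIATES THAN OBSERVATIONS

The score (2) contains no code length for naming the subset. We now add one, and restrict the search to subsets of size at most $K$, where $K\ge s$ may grow. The start-up length $m$ can then be much smaller than $q$.

**Theorem 3** *Assume (1), and suppose that the columns indexed by $\gamma\cup\gamma_*$ satisfy (B) whenever $|\gamma|\le K$. Fix $\delta>0$. Let $\alpha\ge0$ and $\ell=\ln(n/m)+2\alpha$ satisfy*

$$\ell\ge(2+\delta)\ln q,\qquad K\ell=o(n),\qquad n\beta_{\min}^2\ge C\sigma^2\ell,$$

*with $C=C(\kappa,\delta)$ large enough. Then, with probability tending to one, $\gamma_*$ is the unique minimizer of $\mathrm{SNLS}(\gamma)+\alpha|\gamma|$ over $|\gamma|\le K$.*

*Proof.* In Lemma 2 we have $\phi=e^{-(1-o(1))\ell/2}$, while $p,s\le e^{\ell/(2+\delta)}$. Choose a constant $\tau>0$ with $(1-\tau)/2>1/(2+\delta)$. Then $p\phi\le p\phi^{1-\tau}\to0$. By (10), the probability that $\Omega$ holds and a proper superset of $\gamma_*$ wins is at most $e^{p\phi}-1$, which tends to zero. For large $C$, the ratio of the geometric series in (13) is at most $e^{-\ell}$, so (13) also tends to zero. Finally, $\Pr(\Omega^c)\to0$. □

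With $\alpha=0$, Theorem 3 shows that unmodified SNLS needs only $n\beta_{\min}^2\ge C\sigma^2\ln(n/m)$ when $q\le(n/m)^{1/(2+\delta)}$. We do not know whether the extra factor $\ln n$ in Theorem 2(b) is needed closer to the threshold. By Theorem 2(a), the constant $2+\delta$ cannot be replaced by any constant below $2$.

For an example with $q\gg n$, take independent symmetric $\pm1$ entries, $q\to\infty$ and $m=\lceil CK\ln q\rceil$, with $C$ a large absolute constant. The singular values of a $t\times k$ matrix of this kind lie within $C'\sqrt k+x$ of $\sqrt t$, except with probability $2e^{-c'x^2}$, for absolute constants $C'$ and $c'$ [11, Theorem 5.39]. Take $x=\sqrt t/4$ and sum over $t\ge m$ and over all sets of at most $2K$ columns. With probability tending to one, all these sets satisfy (A). Therefore $\mathrm{SNLS}(\gamma)+2|\gamma|\ln q$ is consistent whenever $K\ln q=o(n)$ and $n\beta_{\min}^2\ge C\sigma^2\ln(qn)$.
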